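# A Counterexample to the α-Fair Diffusion Conjecture via Homogeneous Mirror Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to analyze a heavily loaded network is to replace it with a reflected Brownian motion. For networks that share bandwidth under an α-fair policy, Kang, Kelly, Lee and Williams conjectured in 2009 that this approximation is valid. They proved it for α = 1 and identified cusps in the state space as an obstacle for other values. We show that the conjecture is false for every α ∈ (0,1). The counterexample is a single network with eight links and local traffic on every link, and it works for an open set of parameters. From one cusp of its state space there is a continuum of mutually singular reflected Brownian motions, each of which is a heavy-traffic limit of the network. Hence a perturbation of the initial state that vanishes under diffusion scaling can change the limit. The proof treats reflection as mirror descent with a homogeneous potential and adapts a technique from the study of implicit regularization.

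## 1. Introduction

Flow-level models describe a data network in which documents arrive at random and the transfers in progress share the capacity of the links (Massoulié and Roberts, 2000). The best-known sharing rules are the α-fair policies of Mo and Walrand (2000). They range from throughput maximization (α → 0) through proportional fairness (α = 1) to max-min fairness (α → ∞). The resulting Markov chains can rarely be solved, so their performance is often studied through heavy-traffic limits.

Kang et al. (2009) conjectured that the rescaled workload converges to a semimartingale reflecting Brownian motion (SRBM) in a certain cone. For α = 1 the cone is polyhedral, and they proved the conjecture under a local traffic condition. For α ≠ 1 and at least three links, the faces are curved and may meet in cusps. They left this case open because existence, uniqueness and an invariance principle were unavailable for such domains.

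We approach the problem from optimization. The workload cone is the image of an orthant under the mirror map of a potential that is homogeneous of degree $1+1/\alpha$, and reflection is a mirror descent step for this potential. Sun et al. (2023) developed a method for such dynamics. They compare the iterate with a reference vector whose size follows that of the iterate, and then use homogeneity to remove the scale. In their setting, the iterates select one direction and forget their initialization.

A Brownian motion started in a cusp is expelled so quickly that its escape is also a problem of selecting a direction. We construct a network in which this selection remembers the initialization, even when the initialization tends to the tip of the cusp. Table 1 summarizes the outcome.

| Policy | Degree of the potential | Diffusion limit from every invariant initial state |
|---|---|---|
| $\alpha=1$ | $2$ | Holds (Kang et al., 2009; Ye and Yao, 2012) |
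| $0<\alpha<1$ | $1+1/\alpha>2$ | Can fail (**this work**) |

**Table 1: Summary for networks with local traffic.**

### 1.1 Our contributions

- In Section 3.1, we disprove the conjecture for every $\alpha\in(0,1)$. The proposed SRBM is not unique in law, and the rescaled workloads need not converge to any process. This occurs for unweighted policies and survives small changes of all parameters.
- In Section 3.3, we identify the mechanism. Escape from the cusp is governed by a homogeneous differential equation in the plane. Each trajectory that leaves the origin tangent to a weakly unstable ray gives a different SRBM.

Section 3.2 supplies the compactness estimate that transfers these statements from the diffusion to the network.

### 1.2 Related work

**Bandwidth sharing in heavy traffic.** Kelly and Williams (2004) analyzed the critical fluid model. Following the program of Bramson (1998) and Williams (1998), Kang et al. (2009) proved multiplicative state space collapse for all α and the diffusion limit for α = 1. Ye and Yao (2012) weakened the local traffic condition for α = 1. Shah et al. (2014) proved full state space collapse for α ≥ 1.

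**Reflection in nonsmooth domains.** Taylor and Williams (1993) and Dai and Williams (1995) proved uniqueness in law for SRBMs in orthants and polyhedra, under conditions on the reflection directions. Kang and Williams (2007) gave an invariance principle for piecewise smooth domains. Costantini (2023) treated a class of nonpolyhedral cones, including a bandwidth-sharing example. Planar cusps were studied by DeBlassie and Toby (1993) and Costantini and Kurtz (2018), who obtained uniqueness results. Bass and Burdzy (2024) showed that pathwise uniqueness can fail in a quadrant, whereas in our example uniqueness in law fails. It is known that oblique reflection in a thin channel creates a drift inversely proportional to the width; see Menshikov et al. (2023).

**Mirror descent with homogeneous potentials.** The rescaled reference vector comes from Sun et al. (2023), who build on the Euclidean argument of Ji et al. (2020). Two older relatives of our Lemma 7 are Tanaka's (1979) use of an interior point to bound reflection in convex sets and the perceptron analysis of Grove et al. (2001).

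## 2. Background

### 2.1 Problem setting

A network has finitely many links $j$ and routes $i$. A route is a nonempty set of links, and $A$ is the link-route incidence matrix. We assume *local traffic*: every singleton $\{j\}$ is a route. In particular, $A$ has full row rank. Throughout,
$$0<\alpha<1,\qquad k=1/\alpha>1,\qquad \delta=\tfrac14\min\{1,k-1\}.$$

Link $j$ has capacity $B_j>0$, and route $i$ has weight $\kappa_i>0$. When there are $n_i$ flows on each route $i$, the allocation $\Lambda(n)\ge0$ maximizes
$$\sum_{i:\,n_i>0}\kappa_i n_i^\alpha\frac{\Lambda_i^{1-\alpha}}{1-\alpha}\qquad\text{subject to }A\Lambda\le B,$$
with $\Lambda_i=0$ if $n_i=0$. The flow count $N_i$ increases by one at rate $\nu_i$ and decreases by one at rate $\mu_i\Lambda_i(N)$. The loads, the workload and the cumulative idle capacity are
$$\rho_i=\frac{\nu_i}{\mu_i},\qquad W_j=\sum_{i\ni j}\frac{N_i}{\mu_i},\qquad U(t)=\int_0^t\big(B-A\Lambda(N(u))\big)\,du.$$

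A *heavy-traffic sequence* is indexed by a sequence of scales $r\to\infty$. Its rates $\nu^r,\mu^r$ have positive limits $\nu,\mu$, and $\theta^r:=r(A\rho^r-B)\to\theta$. We write $\hat N^r(t)=N^r(r^2t)/r$, and define $\hat W^r$ and $\hat U^r$ in the same way.

### 2.2 Preliminaries on mirror descent

For a vector $q$ of link prices, let $q(i)=\sum_{j\in i}q_j$. Define
$$\psi(q)=\frac1{k+1}\sum_i\omega_i|q(i)|^{k+1},\qquad \omega_i=\nu_i\mu_i^{-2}\kappa_i^{-k}.$$
This potential is continuously differentiable, strictly convex and homogeneous of degree $k+1$. Its mirror map $\nabla\psi$ is therefore a homeomorphism, with inverse $Q=\nabla\psi^*$, where $\psi^*$ is the convex conjugate.

The Bregman divergence of $\psi$ satisfies $D_\psi(q^\circ,Q(y))=\psi(q^\circ)+\psi^*(y)-\langle q^\circ,y\rangle$. For a fixed reference vector $q^\circ$ and a continuous path $y$ of finite variation, this gives the mirror descent identity
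$$dD_\psi(q^\circ,Q(y))=\langle Q(y)-q^\circ,\,dy\rangle.\tag{1}$$

### 2.3 Preliminaries on the diffusion approximation

The *invariant states* are the vectors $n(q)$ with $n_i(q)=\rho_i(q(i)/\kappa_i)^k$ and $q\ge0$. We denote their set by $\mathcal M$. The workload of $n(q)$ is $\nabla\psi(q)$, so the workload cone and its faces are
$$\mathcal W=\{w:Q(w)\ge0\},\qquad \mathcal W^j=\{w\in\mathcal W:Q_j(w)=0\}.$$
Let $\Gamma=2A\,\mathrm{diag}(\nu_i/\mu_i^2)A^\top$, which is positive definite.

**Definition 1.** An *SRBM from $w\in\mathcal W$* is a continuous process $W=w+X+U$ with values in $\mathcal W$, where $X$ and $U$ are adapted to a common filtration and:

- $X$ is a Brownian motion from $0$ with drift $\theta$ and covariance $\Gamma$, and $X(t)-\theta t$ is a martingale;
- each $U_j$ is continuous and nondecreasing, starts from $0$, and increases only when $W\in\mathcal W^j$.

Write $\|\cdot\|_T$ for the supremum norm on $[0,T]$. We use the following form of multiplicative state space collapse.

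**Theorem 2** (Kang et al., 2009, Theorem 5.1 with Propositions 4.1 and 4.2)**.** *If the initial states are deterministic and $\hat N^r(0)$ converges to a point of $\mathcal M$, then for every $T$,*
$$\frac{\sup_{t\le T}\operatorname{dist}(\hat N^r(t),\mathcal M)}{\max\{1,\|\hat N^r\|_T\}}\longrightarrow0\quad\text{in probability.}$$

The conjecture allows a general limiting initial law on $\mathcal W$. We need only its deterministic case.

**Conjecture 3** (Kang et al., 2009, Section 5)**.** *If $\hat N^r(0)\to n(q)$ for some $q\ge0$, then $\hat W^r$ converges in distribution to an SRBM from $\nabla\psi(q)$.*

By a *heavy-traffic limit from $w$* we mean a weak limit point of $\hat W^r$, for some deterministic initial states with $\hat N^r(0)\to n(Q(w))$.

## 3. Reflection with a Homogeneous Potential

Our network has the eight links $a_\sigma,b_\sigma,c_\sigma,o_\sigma$, where $\sigma\in\{1,2\}$. Write $\bar\sigma=3-\sigma$. Table 2 lists its eighteen routes. For $\varepsilon\in(0,1/3]$, the *reference parameters* are the arrival rates in the table together with $\mu_i=\kappa_i=1$. The capacities are always $B=A\rho$.

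| Route | Reference arrival rate |
|---|---|
| each singleton | $\varepsilon$ |
| $\{o_\sigma,a_{\bar\sigma},b_{\bar\sigma}\}$ | $1-\varepsilon$ |
| $\{o_\sigma,c_\sigma\}$ | $2\varepsilon$ |
| $\{o_\sigma,c_\sigma,a_\sigma,b_\sigma\}$ | $1-2\varepsilon$ |
| $\{a_\sigma,c_\sigma\}$ and $\{b_\sigma,c_\sigma\}$ | $1$ |

**Table 2: The network.**

We start with congestion at $o_1$ and $o_2$ only. With $e_j$ the coordinate vectors, set
$$\bar q=e_{o_1}+e_{o_2},\qquad p=\nabla\psi(\bar q),\qquad Y_\sigma(t)=W_{a_\sigma}(t)-p_{a_\sigma}.$$

### 3.1 Main theoretical results

**Theorem 4.** *For every $\alpha\in(0,1)$ there is an open set of parameters $(\nu,\mu,\kappa)$, containing a choice of reference parameters, with the following property. For each point of this set there are constants $m,K>0$ and $g>1$ such that, for every heavy-traffic sequence with these parameters and every $\gamma\in\mathbb R$, some heavy-traffic limit from $p$ is an SRBM satisfying, almost surely,*
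$$\lim_{t\downarrow0}\frac{Y_1(t)}{(Kt)^{\alpha/(1+\alpha)}}=1,\qquad \lim_{t\downarrow0}\frac{Y_2(t)-mY_1(t)}{Y_1(t)^g}=\gamma.\tag{2}$$

Different values of $\gamma$ give mutually singular laws on every interval $[0,T]$ with $T>0$. These processes all leave $p$ in the same direction, but the direction can also be undetermined.

**Theorem 5.** *For every $\alpha\in(0,1)$ there are reference parameters and a number $m>1$ with the following property. Every heavy-traffic sequence with these parameters has three heavy-traffic limits from $p$, all SRBMs, for which $\lim_{t\downarrow0}Y_2(t)/Y_1(t)$ is almost surely $1/m$, $1$ and $m$, respectively.*

**Corollary 6.** *Conjecture 3 is false for every $\alpha\in(0,1)$. In the setting of either theorem:*

1. *The SRBM from $p$ is not unique in law.*
2. *For some deterministic initial states with $\hat N^r(0)\to n(\bar q)$, the processes $\hat W^r$ do not converge in distribution.*
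3. *No choice of one SRBM law for each starting point is weakly continuous at $p$.*

The second statement shows that changing the limit process cannot repair the conjecture. The next two subsections give the ingredients, which are assembled in Appendix C.

### 3.2 Compactness from a rescaled reference vector

We first need to control reflection without any regularity of the boundary. Call a right-continuous path $w=w(0)+f+u$ with left limits an *$\eta$-solution* if:

- $u$ is continuous and nondecreasing;
- $\operatorname{dist}(w,\mathcal W)\le\eta$ at all times;
- $\operatorname{dist}(w,\mathcal W^j)\le\eta$ almost everywhere with respect to $du_j$, for each $j$.

Reflection adds multiples of the vectors $e_j$ to $\nabla\psi(q)$, as mirror descent adds multiples of the data in a classification problem. The vector $\mathbf 1$ has positive margin against every $e_j$. We therefore apply (1) with a reference vector shifted along $\mathbf 1$, and use homogeneity to match the shift to the current scale.

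**Lemma 7.** *For each $\lambda\in(0,1]$ there is $C_\lambda$ such that every $\eta$-solution satisfies, for $s<t$,*
$$|u(t)-u(s)|\le\lambda|w(s)|+C_\lambda\Big(\eta+\sup_{s\le t'\le t}|f(t')-f(s)|\Big).$$

Together with Theorem 2, this gives the following.

**Proposition 8.** *Suppose the initial states are deterministic and $\hat N^r(0)\to n(q)$ with $q\ge0$. Let $\hat X^r=\hat W^r-\hat W^r(0)-\hat U^r$. Then $(\hat W^r,\hat X^r,\hat U^r)$ is tight, and every limit point satisfies Definition 1 with $w=\nabla\psi(q)$.*

Both proofs are in Appendix A.

### 3.3 Escape from the cusp

Every route through $o_1$ or $o_2$ contains both of $a_\sigma,b_\sigma$ or neither. The contribution $\psi_o$ of these routes to $\psi$ thus depends only on
$$v(q)=(s_1,s_2,h_1,h_2,z_1,z_2),\qquad s_\sigma=q_{a_\sigma}+q_{b_\sigma},\quad h_\sigma=q_{c_\sigma},\quad z_\sigma=q_{o_\sigma}-1.$$
It is smooth near $v=0$. Its Hessian $H$ at $0$ is positive definite, because the route prices include $1+z_\sigma$, $1+z_\sigma+s_{\bar\sigma}$ and $1+z_\sigma+h_\sigma$. For $x\in\mathbb R^2$, put
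$$\iota(x)=\sum_\sigma x_\sigma(e_{a_\sigma}+e_{b_\sigma}),\qquad v[x]=H^{-1}(x_1,x_2,0,0,0,0)^\top,$$
and denote the components of $v[x]$ by $s_\sigma[x]$, $h_\sigma[x]$ and $z_\sigma[x]$.

**Lemma 9.** *For all $w\in\mathcal W$ near $p$ and all $x\in\mathbb R^2$,*
$$|w_{a_\sigma}-w_{b_\sigma}|\le C|w-p|^k,\qquad |v(Q(w))-v[x]|\le C\big(|w-p-\iota(x)|+|w-p|^{1+\delta}\big).$$

The first inequality says that the cone is thin in two directions. On the faces $\mathcal W^{a_\sigma}$ and $\mathcal W^{b_\sigma}$, the difference $w_{a_\sigma}-w_{b_\sigma}$ is exactly
$$\begin{aligned}d_\sigma^-&=\omega_{\{a,c\}}h^k-\omega_{\{b\}}s^k-\omega_{\{b,c\}}(s+h)^k,\\ d_\sigma^+&=\omega_{\{a\}}s^k+\omega_{\{a,c\}}(s+h)^k-\omega_{\{b,c\}}h^k,\end{aligned}\tag{3}$$
respectively, where the subscript $\sigma$ is suppressed on the right.

Consider the open cone of those $x$ for which all $s_\sigma[x]$ and $h_\sigma[x]$ are positive. On it, let $d^\pm_\sigma(x)$ denote (3) evaluated at these values, and define
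$$\Gamma_\sigma=(e_{a_\sigma}-e_{b_\sigma})^\top\Gamma(e_{a_\sigma}-e_{b_\sigma}),\qquad \tau_\sigma(x)=\frac{2\big(d_\sigma^+(x)-d_\sigma^-(x)\big)}{\Gamma_\sigma},\qquad F(m)=\frac{\tau_1(1,m)}{\tau_2(1,m)}.$$
Each $\tau_\sigma$ is positive, smooth and homogeneous of degree $k$.

The intuition is as follows. A Brownian motion with variance $\Gamma_\sigma$ in an interval of length $d^+_\sigma-d^-_\sigma$ is pushed at each end at average rate $1/\tau_\sigma$. Here the two pushes add up to a displacement along $e_{a_\sigma}+e_{b_\sigma}$. We therefore expect $W\approx p+\iota(x)$ with
$$\tau_\sigma(x)\,\dot x_\sigma=1,\qquad\text{so that}\qquad \frac{dx_2}{dx_1}=F(x_2/x_1).\tag{4}$$
Without the routes in the last row of Table 2, equation (4) would be continuous-time mirror descent in $s$, with a quadratic potential and a convex decreasing loss. Those routes break this structure. They make the width of each pair depend mainly on the price of the *other* pair.

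**Definition 10.** A slope $m>0$ is *admissible* if all $s_\sigma[(1,m)]$ and $h_\sigma[(1,m)]$ are positive, $F(m)=m$, and $g:=F'(m)<1+\delta$.

Fix an admissible slope, and let $K=(k+1)/\tau_1(1,m)$. We choose $\gamma$ and two exponents as follows.

- If $g>1$, take any $\gamma\in\mathbb R$, set $g_0=g$, and choose $\bar g$ with $g<\bar g<\min\{2g-1,1+\delta\}$.
- If $g\le1$, take $\gamma=0$ and $g_0=\bar g=1+\delta/2$. Terms multiplied by $\gamma$ are omitted.

In both cases,
$$1<g_0\le\bar g,\qquad g<\bar g<\min\{2g_0-1,\,1+\delta\}.\tag{5}$$

For small $\xi>0$, let $x^\xi=(\xi,\,m\xi+\gamma\xi^g)$. Let $q^\xi>0$ be the price vector with $v(q^\xi)=v[x^\xi]$ and $q^\xi_{a_\sigma}=q^\xi_{b_\sigma}$, and put $w^\xi=\nabla\psi(q^\xi)$. Then $w^\xi\to p$ as $\xi\to0$. For an SRBM from $w^\xi$, define the nondecreasing processes
$$x_\sigma(t)=x_\sigma^\xi+\tfrac12\big(U_{a_\sigma}(t)+U_{b_\sigma}(t)\big).$$

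We compare $x$ with the moving reference point $x_1(1,m)$, whose position is set by the size of $x$ rather than by time. After division by $x_1^g$, the discrepancy is almost conserved.

**Proposition 11.** *There are constants $C,R_0>0$ and a function $\pi$ with $\pi(R)\to0$ as $R\to0$ such that the following holds for all $0<\xi<R\le R_0$ and every SRBM from $w^\xi$. With probability at least $1-\pi(R)$, there is $T\le CR^{k+1}$ with $x_1(T)=R$ such that, on $[0,T]$,*
$$\begin{aligned}|W-p-\iota(x)|&\le Cx_1^{1+\delta},\\ |x_2-mx_1-\gamma x_1^g|&\le x_1^{\bar g},\\ |x_1^{k+1}-x_1(0)^{k+1}-Kt|&\le Cx_1^{k+g_0}.\end{aligned}\tag{6}$$

The bound is uniform in $\xi$, so $\gamma$ is still visible when the starting point reaches $p$. It remains to find admissible slopes.

**Lemma 12.** *Let $\alpha\in(0,1)$.*

1. *On an open set of parameters containing a choice of reference parameters, there is an admissible slope with $g>1$.*
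2. *For some reference parameters and some $m>1$, the slopes $1/m$, $1$ and $m$ are all admissible.*

The results of this subsection are proved in Appendix B.

## 4. An Explicit Example

For $\alpha=1/2$ we have $k=2$ and $\delta=1/4$. At the reference parameters, formula (13) in Appendix B.3 reduces to
$$F(m)=\frac{2(1-\varepsilon)m-(1-5\varepsilon)}{m\big(2(1-\varepsilon)-(1-5\varepsilon)m\big)},\qquad F'(1)=\frac{2(1-5\varepsilon)}{1+3\varepsilon}.$$
For $\varepsilon=1/15$, the slope $1$ is admissible with $g=10/9$. Every real $\gamma$ then occurs in a heavy-traffic limit with
$$Y_1(t)=(1+o(1))(Kt)^{1/3},\qquad Y_2(t)-Y_1(t)=(\gamma+o(1))(Kt)^{10/27}\qquad(t\downarrow0).$$
The network and the point $p$ are symmetric under exchange of the indices $1$ and $2$. For $\gamma\ne0$, the limit breaks this symmetry by much more than the Brownian scale $t^{1/2}$.

## 5. Conclusion and Future Work

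We showed that, for every $\alpha\in(0,1)$, the heavy-traffic behavior of an α-fair network need not be determined by the limit of its rescaled initial state. The cusps noticed by Kang et al. (2009) are therefore a real obstruction to their conjecture. Our theorems concern a special initial state. They do not decide the conjecture for initially empty networks or for $\alpha>1$.

Two questions arise from the example:

- Which limit, if any, is selected by the unperturbed initial states $N^r(0)=\lfloor r\,n(\bar q)\rfloor$?
- Does $\gamma$ determine the law of the SRBM? If so, a limit theorem near this cusp might be recovered by adding $\gamma$ to the initial data.

## References

- R. F. Bass and K. Burdzy. Pathwise non-uniqueness for Brownian motion in a quadrant with oblique reflection. arXiv:2405.06144, 2024.
- M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. *Queueing Systems*, 30, 1998.
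- C. Costantini. Existence and uniqueness of obliquely reflecting Brownian motion in nonpolyhedral, piecewise smooth cones, with an example of application to diffusion approximation of bandwidth sharing queues. Preprint, 2023.
- C. Costantini and T. G. Kurtz. Existence and uniqueness of reflecting diffusions in cusps. *Electron. J. Probab.*, 23, 2018.
- J. G. Dai and R. J. Williams. Existence and uniqueness of semimartingale reflecting Brownian motions in convex polyhedrons. *Theory Probab. Appl.*, 40, 1995.
- R. D. DeBlassie and E. H. Toby. Reflecting Brownian motion in a cusp. *Trans. Amer. Math. Soc.*, 339, 1993.
- S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- A. J. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43, 2001.
- Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.
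- W. N. Kang, F. P. Kelly, N. H. Lee and R. J. Williams. State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy. *Ann. Appl. Probab.*, 19:1719–1780, 2009.
- W. Kang and R. J. Williams. An invariance principle for semimartingale reflecting Brownian motions in domains with piecewise smooth boundaries. *Ann. Appl. Probab.*, 17:741–779, 2007.
- F. P. Kelly and R. J. Williams. Fluid model for a network operating under a fair bandwidth-sharing policy. *Ann. Appl. Probab.*, 14:1055–1083, 2004.
- L. Massoulié and J. Roberts. Bandwidth sharing and admission control for elastic traffic. *Telecommunication Systems*, 15:185–201, 2000.
- M. V. Menshikov, A. Mijatović and A. R. Wade. Reflecting Brownian motion in generalized parabolic domains: explosion and superdiffusivity. *Ann. Inst. Henri Poincaré Probab. Stat.*, 59, 2023.
- J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Trans. Networking*, 8:556–567, 2000.
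- D. Shah, J. N. Tsitsiklis and Y. Zhong. Qualitative properties of α-fair policies in bandwidth-sharing networks. *Ann. Appl. Probab.*, 24:76–113, 2014.
- H. Sun, K. Gatmiry, K. Ahn and N. Azizan. A unified approach to controlling implicit regularization via mirror descent. *J. Mach. Learn. Res.*, 24, 2023.
- H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*, 9, 1979.
- L. M. Taylor and R. J. Williams. Existence and uniqueness of semimartingale reflecting Brownian motions in an orthant. *Probab. Theory Related Fields*, 96, 1993.
- R. J. Williams. Diffusion approximations for open multiclass queueing networks: sufficient conditions involving state space collapse. *Queueing Systems*, 30, 1998.
- H.-Q. Ye and D. D. Yao. A stochastic network under proportional fair resource control: diffusion limit with multiple bottlenecks. *Operations Research*, 60, 2012.

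## Appendix A. Proofs for Section 3.2

### A.1 Proof of Lemma 7

Let $b=\eta+\sup_{s\le t'\le t}|f(t')-f(s)|$. We will find $b_\lambda\in(0,1]$ such that
$$|w(s)|\le1\ \text{ and }\ b\le b_\lambda\quad\Longrightarrow\quad|u(t)-u(s)|\le\lambda.\tag{7}$$
This suffices because $\mathcal W$ and its faces are cones. Indeed, we may divide $w,f,u,\eta$ by any number larger than $|w(s)|+b/b_\lambda$, and (7) then gives the lemma with $C_\lambda=\lambda/b_\lambda$.

Let $\varpi$ be the modulus of continuity of $Q$ on the closed ball of radius $3$. Assume $|w(s)|\le1$ and $b\le1$, and set
$$y(t')=w(s)+u(t')-u(s),\qquad q^\circ=Q(w(s))+2\varpi(b)\mathbf 1.$$
Since $w(s)$ is within $b$ of $\mathcal W$, every coordinate of $q^\circ$ is at least $\varpi(b)$.

Suppose that $|y-w(s)|$ first equals $\lambda$ at a time $t_1\le t$. On $[s,t_1]$ we have $|y|\le2$. Moreover, $y$ is within $b$ of $\mathcal W^j$ almost everywhere for $du_j$, and at such times $Q_j(y)\le\varpi(b)\le q_j^\circ$. Identity (1) gives
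$$D_\psi\big(q^\circ,Q(y(t_1))\big)\le D_\psi\big(q^\circ,Q(w(s))\big).\tag{8}$$

By strict convexity, $D_\psi(Q(w),Q(y))$ has a positive minimum on the compact set $\{|w|\le1,\ |y-w|=\lambda\}$. As $b\to0$, the difference $q^\circ-Q(w(s))$ tends to zero uniformly. Hence the right side of (8) tends to zero while the left side stays bounded away from zero. So (8) is impossible for $b$ below some $b_\lambda>0$, which proves (7). ∎

### A.2 Proof of Proposition 8

The processes
$$L_i^r(t)=\hat N_i^r(t)-\hat N_i^r(0)-r\int_0^t\big(\nu_i^r-\mu_i^r\Lambda_i(N^r(r^2u))\big)\,du$$
are orthogonal square-integrable martingales with jumps of size $1/r$. Their predictable quadratic variations are
$$\langle L_i^r\rangle(t)=\nu_i^rt+\mu_i^r\int_0^t\Lambda_i(N^r(r^2u))\,du=2\nu_i^rt+\frac{L_i^r(t)-\hat N_i^r(t)+\hat N_i^r(0)}r.\tag{9}$$
Also, $\hat X^r(t)=\theta^rt+A\,\mathrm{diag}(\mu^r)^{-1}L^r(t)$. The middle expression in (9) is at most $Ct$, so $\|\hat X^r\|_T$ is tight by Doob's inequality.

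Fix $T$ and let $S_r=\max\{1,\|\hat N^r\|_T\}$. For $t\le T$, let $n(q(t))$ be a point of $\mathcal M$ nearest to $\hat N^r(t)$. Since $0\in\mathcal M$, we have $|q(t)|\le CS_r^{1/k}$. By Theorem 2 and $\mu^r\to\mu$,
$$\sup_{t\le T}|\hat W^r(t)-\nabla\psi(q(t))|=o_P(1)\,S_r,$$
where $o_P(1)$ tends to zero in probability.

If link $j$ has idle capacity, then route $\{j\}$ is empty, because otherwise its allocation could be increased. Theorem 2 thus gives $q_j(t)=o_P(1)S_r^{1/k}$, uniformly over such times. By homogeneity and uniform continuity of $\nabla\psi$ on bounded sets, replacing $q_j(t)$ by zero changes $\nabla\psi(q(t))$ by $o_P(1)S_r$. Therefore $\hat W^r$ is an $\eta_r$-solution on $[0,T]$ with $\eta_r=o_P(1)S_r$.

Since $|\hat N^r|\le C|\hat W^r|$, Lemma 7 with $\lambda=1$ yields
$$S_r\le C\big(1+|\hat W^r(0)|+\|\hat X^r\|_T\big)+o_P(1)\,S_r.$$
Hence $S_r$ is tight and $\eta_r\to0$ in probability.

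Now (9) gives $\langle L_i^r\rangle(t)\to2\nu_it$ in probability. By the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), $\hat X^r$ converges to a Brownian motion with drift $\theta$ and covariance $\Gamma$. Lemma 7 with arbitrarily small $\lambda$ controls the modulus of continuity of $\hat U^r$. So the triples are tight and their limit points are continuous.

Along a convergent subsequence, pass to almost sure convergence by Skorokhod's representation theorem. The limit $W$ lies in $\mathcal W$. If $W(t)\notin\mathcal W^j$, then $\hat U_j^r$ is constant on a fixed neighborhood of $t$ for all large $r$, and so is $U_j$. Finally, the martingales $\hat X^r(t)-\theta^rt$ are bounded in $L^2$ for each $t$. Hence $X(t)-\theta t$ is a martingale for the filtration generated by $(W,X,U)$. ∎

## Appendix B. Proofs for Section 3.3

### B.1 Proof of Lemma 9

Let $q=Q(w)\ge0$ and $v=v(q)$. Since $0\le q_{a_\sigma},q_{b_\sigma}\le s_\sigma$, the routes avoiding $o_1$ and $o_2$ contribute $O(|v|^k)$ to $w$. The other routes contribute equally to $w_{a_\sigma}$ and $w_{b_\sigma}$. Expanding $\nabla\psi_o$ and using $1+\delta\le\min\{k,2\}$, we obtain
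$$(w-p)_{(a_1,a_2,c_1,c_2,o_1,o_2)}=Hv+O(|v|^{1+\delta}),\qquad w_{a_\sigma}-w_{b_\sigma}=O(|v|^k).\tag{10}$$
By continuity of $Q$, we have $v\to0$ as $w\to p$. As $H$ is invertible, (10) implies $|v|\le C|w-p|$ near $p$. This proves the first claim. Subtracting $Hv[x]=(x_1,x_2,0,0,0,0)^\top$ from (10) proves the second. ∎

### B.2 Proof of Proposition 11

Constants may depend on the network, $\theta$, $m$, $\gamma$ and $\bar g$. They do not depend on $\xi$, $R$ or the choice of SRBM. We decrease $R_0\le1$ finitely many times. By (10), $w^\xi=p+\iota(x^\xi)+O(\xi^{1+\delta})$.

Set
$$y=x_2-mx_1,\qquad Z_\sigma=W_{a_\sigma}-W_{b_\sigma},\qquad V_\sigma=\tfrac12(U_{a_\sigma}-U_{b_\sigma}).$$
Let $M_\sigma$ be the stochastic integral of $Z_\sigma$ against the martingale part of $X_{a_\sigma}-X_{b_\sigma}$. Let $\zeta$ be the first time at which one of the following holds:

- **(a)** $x_1=R$;
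- **(b)** $|X|\ge x_1^{1+\delta}$, or $|M_\sigma|\ge x_1^{k+1+\delta}$ for some $\sigma$;
- **(c)** $|W-p-\iota(x)|\ge x_1$, or $Q_j(W)=0$ for some $j\in\{c_1,c_2,o_1,o_2\}$;
- **(d)** $|y-\gamma x_1^g|\ge x_1^{\bar g}$.

None of these holds at time zero, so $\zeta>0$. We show that $\zeta$ is finite, that (c) and (d) cannot cause it, and that (b) is unlikely.

All estimates below are at finite times $t\le\zeta$. Since $x_1$ is nondecreasing, a bound by a positive power of $x_1$ at an earlier time also holds with $x_1(t)$.

**Step 1: locating the process.** By (d) and (5), $|y|\le Cx_1^{g_0}$. For small $R_0$, the point $x$ therefore stays in a fixed closed sector around $(1,m)$ on which $x_2$, $s_\sigma[x]$ and $h_\sigma[x]$ are all comparable to $x_1$.

By (c), $|W-p|\le Cx_1$, and $U_j=0$ for $j\in\{c_1,c_2,o_1,o_2\}$. Lemma 9 gives $Z_\sigma=O(x_1^k)$. Hence, by (b),
$$2V_\sigma=Z_\sigma-Z_\sigma(0)-(X_{a_\sigma}-X_{b_\sigma})=O(x_1^{1+\delta}).$$
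It follows that
$$W-p-\iota(x)=\big(w^\xi-p-\iota(x^\xi)\big)+X+\sum_\sigma V_\sigma(e_{a_\sigma}-e_{b_\sigma})=O(x_1^{1+\delta}).$$
This is the first line of (6).

Lemma 9 now gives $v(Q(W))=v[x]+O(x_1^{1+\delta})$. For small $R_0$, we conclude that $Q_{c_\sigma}(W)>0$, $Q_{o_\sigma}(W)>1/2$ and $|W-p-\iota(x)|<x_1$. Thus (c) cannot hold at $\zeta$. Furthermore, by (3),
$$Z_\sigma=d_\sigma^-(x)+O(x_1^{k+\delta})\ \text{ on }\mathcal W^{a_\sigma},\qquad Z_\sigma=d_\sigma^+(x)+O(x_1^{k+\delta})\ \text{ on }\mathcal W^{b_\sigma}.\tag{11}$$

**Step 2: averaging the reflection.** Itô's formula gives
$$Z_\sigma(t)^2-Z_\sigma(0)^2=2M_\sigma(t)+2(\theta_{a_\sigma}-\theta_{b_\sigma})\int_0^tZ_\sigma\,du+\Gamma_\sigma t+2\int_0^tZ_\sigma\,d(U_{a_\sigma}-U_{b_\sigma}).$$
The left side and $M_\sigma$ are $O(x_1^{k+1+\delta})$, because $2k\ge k+1+\delta$. The drift term is $O(x_1^kt)$.

For the last term, use (11), the bound $U_{a_\sigma}+U_{b_\sigma}\le Cx_1$, and the identities $dU_{a_\sigma}=dx_\sigma+dV_\sigma$ and $dU_{b_\sigma}=dx_\sigma-dV_\sigma$. The term equals
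$$-\Gamma_\sigma\int_0^t\tau_\sigma(x)\,dx_\sigma+2\int_0^t(d_\sigma^++d_\sigma^-)(x)\,dV_\sigma+O(x_1^{k+1+\delta}).$$
Both coordinates of $x$ are monotone, so the supremum and the total variation of $(d_\sigma^++d_\sigma^-)(x)$ on $[0,t]$ are $O(x_1^k)$. Integration by parts shows that the integral against $dV_\sigma$ is $O(x_1^{k+1+\delta})$. Therefore
$$\int_0^t\tau_\sigma(x)\,dx_\sigma=\big(1+O(x_1^k)\big)t+O(x_1^{k+1+\delta}).$$
The left side is $O(x_1^{k+1})$. For small $R_0$ we obtain
$$t\le Cx_1^{k+1},\qquad \int_0^t\tau_\sigma(x)\,dx_\sigma=t+O(x_1^{k+1+\delta}).\tag{12}$$
In particular, $\zeta\le CR^{k+1}$. Substituting $\tau_1(x)=\tau_1(1,m)x_1^k+O(x_1^{k-1+g_0})$ into (12) proves the third line of (6).

**Step 3: comparison with the moving reference.** Define
$$E(t)=\int_0^t\tau_2(x)\,dx_2-\int_0^t\tau_1(x)\,dx_1.$$
This process is continuous and has finite variation. It satisfies $E(0)=0$, and $E=O(x_1^{k+1+\delta})$ by (12). We have $dx_2=F(x_2/x_1)\,dx_1+dE/\tau_2(x)$, and Taylor's formula gives
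$$F(x_2/x_1)=m+g\,y/x_1+O(x_1^{2g_0-2}).$$
With $\chi(x)=x_1^{-g}/\tau_2(x)$, it follows that
$$d\big(y/x_1^g\big)=O(x_1^{2g_0-2-g})\,dx_1+\chi(x)\,dE.$$

By (5), the first term integrates to $O(x_1^{2g_0-1-g})$. The function $\chi$ is smooth on the sector and homogeneous of degree $-g-k$. Writing $S=x_1+x_2$ and integrating by parts,
$$\Big|\int_0^t\chi(x)\,dE\Big|\le|\chi(x(t))E(t)|+C\int_0^tS^{\delta-g}\,dS\le Cx_1^{1+\delta-g},$$
where the last step uses $g<1+\delta$. Since $y/x_1^g$ starts at $\gamma$,
$$|y-\gamma x_1^g|\le C\big(x_1^{2g_0-1}+x_1^{1+\delta}\big).$$
By (5), the right side is less than $x_1^{\bar g}$ for small $R_0$. Thus (d) cannot hold at $\zeta$, and the second line of (6) holds.

**Step 4: the noise.** Since $\delta<(k-1)/2$, both exponents
$$\beta_1=\frac{1+\delta}{k+1},\qquad\beta_2=\frac{k+1+\delta}{3k+1}$$
are smaller than $1/2$.

If $|X(\zeta)|\ge x_1(\zeta)^{1+\delta}$, then (12) shows that $|X(t)|\ge C^{-1}t^{\beta_1}$ for some $t\in(0,CR^{k+1}]$.

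Next, (12) gives
$$\langle M_\sigma\rangle(\zeta)=\Gamma_\sigma\int_0^\zeta Z_\sigma^2\,dt\le Cx_1(\zeta)^{3k+1}.$$
By the Dambis–Dubins–Schwarz theorem, $M_\sigma=\mathsf B_\sigma(\langle M_\sigma\rangle)$ for a standard Brownian motion $\mathsf B_\sigma$, possibly on an enlarged space. If $|M_\sigma(\zeta)|\ge x_1(\zeta)^{k+1+\delta}$, then $|\mathsf B_\sigma(t)|\ge C^{-1}t^{\beta_2}$ for some $t\in(0,CR^{3k+1}]$.

For every $\beta<1/2$, a Brownian motion from zero with constant drift is almost surely $o(t^\beta)$ as $t\downarrow0$. So the probabilities of these three Brownian events tend to zero with $R$, and they do not depend on $\xi$ or on the SRBM. Let $\pi(R)$ be their sum. Outside these events, $\zeta$ is caused by (a), and we take $T=\zeta$. ∎

### B.3 Proof of Lemma 12

At the reference parameters, $\omega_i=\nu_i$. By Table 2, the equations $Hv=(x_1,x_2,0,0,0,0)^\top$ are equivalent to
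$$\begin{aligned}z_\sigma+h_\sigma+(1-2\varepsilon)s_\sigma&=0,\\ z_\sigma+(1-\varepsilon)s_{\bar\sigma}&=0,\\ (1-\varepsilon)(z_{\bar\sigma}+s_\sigma)+(1-2\varepsilon)(z_\sigma+h_\sigma+s_\sigma)&=x_\sigma/k.\end{aligned}$$
These are the row of $c_\sigma$, the row of $o_\sigma$ minus that of $c_\sigma$, and the row of $a_\sigma$. Their solution has
$$s_\sigma[x]=\frac{x_\sigma}{k\varepsilon(3-5\varepsilon)},\qquad h_\sigma[x]=(1-\varepsilon)s_{\bar\sigma}[x]-(1-2\varepsilon)s_\sigma[x].$$
All four quantities are positive at $x=(1,1)$.

By symmetry, $\Gamma_1=\Gamma_2$. By (3), $d_\sigma^+=-d_\sigma^-=\varepsilon s_\sigma^k+(s_\sigma+h_\sigma)^k-h_\sigma^k$. Writing $F_\varepsilon$ for $F$, we obtain
$$\begin{aligned}F_\varepsilon(m)&=\phi(1,m)/\phi(m,1),\\ \phi(x_1,x_2)&=\varepsilon x_1^k+\big(2\varepsilon x_1+(1-\varepsilon)x_2\big)^k-\big((1-\varepsilon)x_2-(1-2\varepsilon)x_1\big)^k.\end{aligned}\tag{13}$$
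Hence $F_\varepsilon(1)=1$, and
$$F_\varepsilon'(1)=\frac{\partial_2\phi-\partial_1\phi}{\phi}(1,1)=k\,\frac{(1-3\varepsilon)(1+\varepsilon)^{k-1}-(2-3\varepsilon)\varepsilon^{k-1}-\varepsilon}{\varepsilon+(1+\varepsilon)^k-\varepsilon^k}.$$
This expression tends to $k>1+\delta$ as $\varepsilon\to0$, and it is negative at $\varepsilon=1/3$. Let $\varepsilon_0$ be the largest point of $(0,1/3)$ at which it equals $1+\delta/2$.

**Part 1.** At $\varepsilon_0$, the slope $1$ is admissible with $g>1$. Near this point, $F(m)$ is smooth in $m$ and in all the parameters $(\nu,\mu,\kappa)$. Since $F'(1)\ne1$, the implicit function theorem continues the fixed point to all nearby parameters. The remaining requirements are strict inequalities, so they persist.

**Part 2.** We have $F_\varepsilon'(1)\le1+\delta/2$ for all $\varepsilon\in[\varepsilon_0,1/3]$. By compactness, we can choose $m>1$ so close to $1$ that, for all such $\varepsilon$, the positivity conditions and the inequality $F_\varepsilon'<1+\delta$ hold on $[1/m,m]$. For $m$ close enough to $1$, we also have $F_{\varepsilon_0}(m)>m$ and $F_{1/3}(m)<m$. So $F_\varepsilon(m)=m$ for some intermediate $\varepsilon$. By (13), $F_\varepsilon(1/m)=1/F_\varepsilon(m)=1/m$. All three slopes are therefore admissible. ∎

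## Appendix C. Proofs for Section 3.1

### C.1 Proof of Theorems 4 and 5

Fix a heavy-traffic sequence, an admissible slope $m$, and $\gamma$ as in Section 3.3. Take a sequence of small numbers $\xi_l\downarrow0$.

For each $l$, start the networks from $N^r(0)=\lfloor r\,n(q^{\xi_l})\rfloor$. By Proposition 8, the laws of $(\hat W^r,\hat X^r,\hat U^r)$ have a limit point $P_l$, which is the law of an SRBM from $w^{\xi_l}$. Choose increasing scales $r_l$ such that the law at scale $r_l$ is within $1/l$ of $P_l$ in the Prokhorov metric.

Along this diagonal sequence, $\hat N^{r_l}(0)\to n(\bar q)$. By Proposition 8 again, a subsequence converges to the law $P$ of an SRBM from $p$. Thus $P$ is a heavy-traffic limit from $p$, and $P_l\to P$ along the same subsequence.

Let $\mathcal E_R$ be the set of continuous pairs $(W,x)$, with $x\ge0$, for which there is $T\le CR^{k+1}$ such that $x_1(T)=R$ and (6) holds on $[0,T]$. The times $T$ range over a compact interval, so $\mathcal E_R$ is closed under locally uniform convergence. Proposition 11 and the portmanteau theorem give
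$$P\big((W,x)\in\mathcal E_R\big)\ge1-\pi(R),\qquad\text{where now }x_\sigma=\tfrac12(U_{a_\sigma}+U_{b_\sigma}).$$
Letting $R\to0$, we find that $P$-almost surely (6) holds on some interval $[0,T]$ with $T>0$, and $x(0)=0$.

The third line of (6) shows that $x_1(t)>0$ for $0<t\le T$ and that $x_1(t)^{k+1}/(Kt)\to1$ as $t\downarrow0$. The first two lines give
$$Y_1=x_1+O(x_1^{1+\delta}),\qquad Y_2-mY_1=\gamma x_1^g+O(x_1^{\bar g}).$$
By (5), $Y_2/Y_1\to m$ in all cases, and (2) holds when $g>1$. Part 1 of Lemma 12 now proves Theorem 4. Part 2, with $\gamma=0$ for each of the three slopes, proves Theorem 5. ∎

### C.2 Proof of Corollary 6

Either theorem gives two heavy-traffic limits from $p$ that are SRBMs with different laws. This proves the first statement.

For the second, thin out the two sequences of scales that produce these limits until they are disjoint. Use the corresponding initial states along each, and use $\lfloor r\,n(\bar q)\rfloor$ at all remaining scales. Then $\hat N^r(0)\to n(\bar q)$, but $\hat W^r$ has two distinct weak limit points. This contradicts Conjecture 3.

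For the third, fix any choice of SRBM laws. By Lemma 7, the triples $(W,X,U)$ started from $w^{\xi_l}$ are tight. Proposition 11 applies to every SRBM from these points, so the argument with $\mathcal E_R$ applies to every limit point. Continuity at $p$ would force the law chosen at $p$ to have the asymptotics of two different pairs $(m,\gamma)$, which is impossible. ∎
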